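\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Average-Case Limits of Fast mmwave\\ Beam Alignment with DFT Beams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bandit algorithms for millimeter-wave (mmwave) beam alignment avoid a full sweep by following the power that each path leaks into nearby beams. Wu \emph{et al.} derived an $O(\sqrt{T\log T})$ regret bound for such an algorithm over $T$ slots. We determine the best possible order of the regret averaged over random channels. We consider a large codebook of $N$ discrete Fourier transform (DFT) beams and log-power rewards with Gaussian fluctuation of fixed variance. The channel has at most five paths, uniform directions and phases, and a random path loss; one path and two paths are both possible. The reference signal-to-noise ratio $\rho$ lies between $N$ and a fixed power of $N$. With $B=1+N/\sqrt\rho$, the optimal average regret is $\Theta(\sqrt{BT\ln N})$ for $B\ln^8N\le T\le N^2/(B\ln N)$. For $\rho\ge N^2$ and $T=N^a$ with $0<a<2$, this is $\Theta(\sqrt{T\log T})$, so even the logarithmic factor cannot be removed. In the same regime, revealing the number of paths lowers the regret to $O(\log^4T)$. Without that knowledge, the least probability of a 3 dB misalignment with $n$ measurements on average is $\Theta(B/n)$ for $B\ln^4N\le n\le N/\ln N$. The optimal orders are attained by probing with a density proportional to the fourth root of the received power.

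\medskip
\noindent\textbf{\textit{Index Terms}} -- mmwave, beam alignment, multi-armed bandit, Bayesian regret, lower bound, prior knowledge.
\end{abstract}

\section{Introduction}

Millimeter-wave (mmwave) links rely on narrow beams, and a transmitter must find a good beam before it can send at a high rate. This task is called beam alignment (BA). Measuring the received signal strength (RSS) of all $N$ beams solves it, at a cost that grows with the array.

Wu \emph{et al.} \cite{wu} observed that the RSS over a discrete Fourier transform (DFT) codebook rises gradually toward each path. Their Hierarchical Beam Alignment (HBA) algorithm follows these slopes, and it uses the variance of the channel fluctuation as prior knowledge. They derived a regret bound of $O(\sqrt{T\log T})$. In Monte Carlo experiments with up to five paths, they reported an accuracy above 97\% from a few dozen measurements. How much further can the regret and the error probability be reduced, and which prior knowledge would help?

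The two usual forms of analysis do not settle this question. For a fixed channel and $T\to\infty$, the upper confidence bound (UCB) algorithm already has logarithmic regret, but it begins by measuring every beam. In the worst case, a path points exactly at one beam and leaks nothing into the others, so there is no slope to follow. We therefore study what a Monte Carlo experiment estimates, namely the average over random channels, at horizons polynomial in $N$.

This average turns out to be governed by a rare event. The line-of-sight (LOS) path may point so close to a beam that its leakage is buried under the noise or under the leakage of a non-line-of-sight (NLOS) path. The channel then resembles a weaker single-path channel. Since the offset from the nearest beam is uniform, doubling the search effort only halves the probability of this event.

Our results hold for large $N$, for log-power rewards with Gaussian fluctuation, and under the assumptions of Section~\ref{sec:model}. In brief, the channel has at most five paths with uniform directions and phases, its path loss is random, and one path and two paths are both possible. The reference signal-to-noise ratio (SNR) $\rho$ lies between $N$ and a fixed power of $N$. Writing $B=1+N/\sqrt\rho$, we prove the following.
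\begin{itemize}
\item Every policy that is not told the number of paths has average regret $\Omega(\sqrt{BT\ln N})$ for $B\ln N\le T\le N^2/(B\ln N)$.
\item A new algorithm, Leakage-Weighted Search (LWS), matches this bound when also $T\ge B\ln^8N$. In particular, $\sqrt{T\log T}$ is the optimal order for $\rho\ge N^2$ and $T=N^a$, $0<a<2$.
\item If the number of paths is revealed, LWS has average regret $O(\ln^4N+B\ln^3N)$ for all $T\le N^2$.
\item If it is not revealed, the least probability of a 3 dB misalignment with $n$ measurements on average is $\Theta(B/n)$ for $B\ln^4N\le n\le N/\ln N$.
\end{itemize}
These are statements about orders of growth. Their constants are large, and we make no numerical claim for the array sizes simulated in \cite{wu}.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the problem. Section~\ref{sec:alg} describes LWS. Sections~\ref{sec:regret} and~\ref{sec:accuracy} treat regret and accuracy, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

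\section{Related Work}\label{sec:related}

The closest work is \cite{wu}, which adapts the hierarchical optimistic optimization of Bubeck \emph{et al.} \cite{hoo} to BA. Hashemi \emph{et al.} obtained asymptotically optimal regret under a unimodality assumption \cite{hashemi}, and Ghosh \emph{et al.} bounded the fixed-budget error under the same assumption \cite{ghosh}. R\'eveillard and Combes gave instance-dependent lower bounds and optimal algorithms for multimodal bandits \cite{reveillard}. Wei \emph{et al.} bounded the cost of identifying the best beam with error $\varepsilon$ by channel-dependent multiples of $\ln(1/\varepsilon)$ as $\varepsilon\to0$ \cite{wei}. Qin \emph{et al.} fitted a sparse multipath model to rewards in dB and obtained regret of order $T^{2/3}$ under curvature and Lipschitz conditions \cite{qin}. These guarantees concern a given channel and are not directly comparable with an average. They do not show how the optimal average scales jointly in $N$ and $T$. Chiu \emph{et al.} achieved logarithmic search time for a single path by using wide beams \cite{chiu}, which our model, like HBA, does not use.

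Regret averaged over a prior is also called Bayesian regret. Lai showed that it grows as $\ln^2T$ for a fixed number of arms and a regular prior \cite{lai}, and Atsidakou \emph{et al.} proved finite-time upper bounds of this form with prior-dependent constants \cite{atsidakou}. Russo and Van Roy proved an $O(\sqrt{NT\ln N})$ bound for any prior and bounded rewards \cite{russo}. Berry \emph{et al.} found a $\sqrt T$ law for infinitely many independent Bernoulli arms with uniform means \cite{berry}. As in our problem, that law balances the cost of searching against the loss from stopping too early. Here the arms are strongly dependent, and the rate comes from the shape of the DFT beams.

We use several known ideas. Off-grid leakage is familiar as basis mismatch \cite{chi}. Averaging Pinsker's inequality over a hidden arm follows Auer \emph{et al.} \cite{auer}, and discarding empty locations by sequential tests follows Malloy and Nowak \cite{malloy}. Integrating a gap-dependent bound over the prior follows \cite{lai,atsidakou}.

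\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Beam Alignment Model}

As in \cite{wu}, the transmitter has a half-wavelength uniform linear array with $N$ antennas and $N$ DFT beams. The receiver is omnidirectional and the channel is static. We take $N$ to be a power of two and measure spatial angles in beam spacings. Directions then lie on the circle $\mathbb R/N\mathbb Z$, with distance $d(\cdot,\cdot)\le N/2$, and the beams are its integer points. The \emph{offset} $\delta(\theta)\in[0,1/2]$ is the distance from $\theta$ to the nearest beam. Offsets will be positive almost surely. The response of beam $i$ to direction $\theta$ is
\begin{equation}\label{eq:a}
a_\theta(i)=\frac1N\sum_{u=0}^{N-1}e^{\jj2\pi u(i-\theta)/N}
=\frac{1-e^{-\jj2\pi\theta}}{N(1-e^{\jj2\pi(i-\theta)/N})},
\qquad
|a_\theta(i)|=\frac{\sin\pi\delta(\theta)}{N\sin(\pi d(i,\theta)/N)}.
\end{equation}
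The sine is increasing and concave on $[0,\pi/2]$, so
\begin{equation}\label{eq:env}
\frac{\sin\pi\delta(\theta)}{\pi d(i,\theta)}\le|a_\theta(i)|\le\frac{\sin\pi\delta(\theta)}{2d(i,\theta)},
\qquad
\frac{|a_\theta(i)|}{|a_\theta(i')|}\le\max\Big\{1,\frac{d(i',\theta)}{d(i,\theta)}\Big\}.
\end{equation}
Also, $|a_\theta(i)|\le1$ for every beam, and $|a_\theta(i)|\ge2/\pi$ for the nearest one.

A channel has $L$ paths with gains $g_l$ and directions $\theta_l$, where $l=0$ is the LOS path. The paths add coherently. Define
\begin{equation}\label{eq:mu}
H(i)=\sum_{l=0}^{L-1}g_la_{\theta_l}(i),\qquad
F(i)=\sqrt{\rho^{-1}+|H(i)|^2},\qquad
\mu(i)=\ln\big(\rho F(i)^2\big).
\end{equation}
Here $\rho$ is the SNR of a perfectly aligned path of unit gain. Selecting beam $i_t$ in slot $t$ returns the reward $Y_t=\mu(i_t)+\sigma Z_t$, where the $Z_t$ are independent standard Gaussians. Up to a shift and a fixed change of unit, this is the RSS in dB, which is also the reward scale in the experiments of \cite{wu}. We do not clip the reward or rescale it with $N$. Since $\mu(i)=\ln(1+\rho|H(i)|^2)$, a loss in $\mu$ is a loss of rate in nats.

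\begin{assumption}[Random channel]\label{as:prior}
The number of paths $L$ has a fixed law $(p_1,\dots,p_5)$ with $p_1,p_2>0$. The directions and the phases of the gains are uniform. The magnitudes are $|g_0|=10^{-U_0/20}$ and $|g_l|=10^{-(U_0+U_l)/20}$ for $l\ge1$, where $U_0$ is uniform on $[0,17]$ and $U_l$ is uniform on $[7,13]$. The variable $L$, the directions, the phases and $U_0,U_1,\dots$ are independent.
\end{assumption}

\begin{assumption}[SNR and fluctuation]\label{as:snr}
The value $\sigma>0$ is fixed, and $N\le\rho\le N^A$ for a fixed $A$.
\end{assumption}

The range of $L$ and the NLOS loss are taken from \cite{wu}. The 17 dB range corresponds approximately to its distances of 5 to 50 m. Pooling these cases into one ensemble, and the remaining uniform laws, are our choices.

Both assumptions hold throughout, and $N$ is sufficiently large. The symbols $c$ and $C$ denote positive constants that may change from line to line. They, the threshold on $N$ and the constants in order notation depend only on $\sigma$, $A$, $p_1$ and $p_2$. We will use
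\begin{equation}\label{eq:ranges}
|g_0|\ge0.14,\qquad \tfrac1{32}\le|g_l|\le0.45|g_0|\ \ (l\ge1),\qquad F(i)\le6,\qquad 0\le\mu(i)\le C\ln N.
\end{equation}
Finally, let
\[
B=1+N/\sqrt\rho\in(1,1+\sqrt N].
\]
The quantity $B/N$ is the typical order of $F$ far from all paths: $1/N$ comes from leakage and $\rho^{-1/2}$ from noise.

\subsection{Problem Formulation}

A policy $\pi$ selects beams from past observations and may randomize. It knows $N$, $\rho$, $\sigma$ and the law of the channel. With $\mu^\star=\max_i\mu(i)$, the first problem is
\[
\mathcal P1:\qquad R^\star(T)=\inf_\pi\ \E\sum_{t=1}^T\big(\mu^\star-\mu(i_t)\big),
\]
where the expectation includes the channel.

An identification procedure stops after $\tau$ measurements and outputs a beam $\hat\imath$. It is \emph{misaligned} if $\mu^\star-\mu(\hat\imath)>\ln2$, that is, if it loses more than 3 dB. The second problem is
\[
\mathcal P2:\qquad P^\star(n)=\inf\{\PP(\text{misaligned}):\E\tau\le n\}.
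\]
A lower bound on $P^\star(n)$ also applies to the probability of missing the exactly optimal beam.

\section{Order-Optimal Beam Alignment}\label{sec:alg}

We first describe the structure of $F$ that a search can use. We then present the algorithm and bound its cost.

\subsection{Correlation Structure}

A \emph{cell} $(x,s)$ is the set of beams $\{x,\dots,x+s-1\}$, where $s$ is a power of two, $1\le s\le N/32$, and $x$ is a multiple of $s$. Its \emph{contrast} is $F(x)/F(x+9s)$.

\begin{lemma}\label{lem:few}
For every channel and every width $s$, at most $C$ cells of width $s$ have contrast above $2$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:few}.\end{IEEEproof}

\begin{definition}[Exposed path]
Path $l$ is \emph{exposed at width $s$} if every beam $i$ with $d(i,\theta_l)\le10s$ satisfies
\[
\rho^{-1/2}+\sum_{l'\ne l}|g_{l'}a_{\theta_{l'}}(i)|\le\tfrac1{10}|g_la_{\theta_l}(i)|.
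\]
\end{definition}

For such beams, $F(i)/|g_la_{\theta_l}(i)|\in[0.9,1.1]$. Since $1.1\pi/1.8<2$, the first part of \eqref{eq:env} gives
\begin{equation}\label{eq:slope}
F(i)\,d(i,\theta_l)\le2F(i')\,d(i',\theta_l)\qquad\text{whenever } d(i,\theta_l),\,d(i',\theta_l)\le10s.
\end{equation}
In particular, if path $l$ is exposed at width $s$ and $d(x,\theta_l)\le s$, then the cell $(x,s)$ has contrast at least $4$. High contrast is thus rare, and every exposed path produces it.

\subsection{Prior Knowledge}

As in HBA, the variance $\sigma^2$ is known. We compare two settings. In $\mathcal P1$ and $\mathcal P2$, nothing is revealed about the realized channel. In the \emph{informed} setting, the transmitter is told the realized number of paths $L$ before the first slot. We write $R^\star_{\rm info}(T)$ for the optimal average regret in that setting.

\subsection{Leakage-Weighted Search (LWS) Algorithm}

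The following heuristic motivates the design. Against a background of amplitude $b$, probes at spacing $s$ overlook a path whose offset is below about $sb$. The local risk is therefore proportional to $sb$, and the local cost to $1/s$. The best trade-off has $1/s$ proportional to $\sqrt b$, the fourth root of the power. Uniform spacing would lose a logarithmic factor in this calculation, because leakage amplitudes decay as the inverse of the distance.

One measurement of beam $i$ gives $\hat F(i)=\rho^{-1/2}e^{Y/2}=F(i)e^{\sigma Z/2}$. A \emph{refined estimate} $\bar F(i)$ is the geometric mean of $m=\lceil2200\sigma^2\ln N\rceil$ such values. It is \emph{accurate} if it is within a factor $1.05$ of $F(i)$. Given the channel and the past,
\begin{equation}\label{eq:acc}
\PP\big(\bar F(i)\text{ is inaccurate}\big)\le2e^{-2m(\ln1.05)^2/\sigma^2}\le N^{-10}.
\end{equation}
LWS has three subroutines. Every step uses fresh measurements.

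1. \emph{Test}$(x,s)$. Measure beams $x$ and $x+9s$ once each, and add $\ln(\hat F(x)/\hat F(x+9s))-\frac32\ln2$ to a running sum that starts at zero. Repeat this step. Reject the cell as soon as the sum is below $-\sigma^2$, and accept it if it survives $m$ steps.

2. \emph{Zoom}$(x,s)$. Let $h=\max\{1,s/4\}$. Compute $\bar F(x+uh)$ for $u=-4,\dots,4$, and move $x$ to the beam with the largest estimate. If $h>1$, halve $s$ and repeat. Otherwise stop, and \emph{report} $x$ if its last estimate is at least $1/64$.

3. \emph{Sweep}$(n)$, for a power of two $n\in[\ln^3N,N/\ln N]$. Let $r=N/n$. For each multiple $x$ of $r$, measure beam $x$ once and set
\begin{equation}\label{eq:q}
q_x=\min\{n,r,\tilde q_x\},\qquad
\tilde q_x=\text{the least power of two that is at least }\max\Big\{1,\sqrt{N\hat F(x)/B}\Big\}.
\end{equation}
The \emph{search tree} consists of all cells of width at least $r$, and of all cells inside each $(x,r)$ that have width at least $r/q_x$. Run Test on every cell of the tree, and run Zoom on every accepted cell. The sweep \emph{finds} path $l$ if it reports a beam within distance $3/2$ of $\theta_l$.

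\begin{algorithm}[t]
\caption{Search stage of LWS}\label{alg}
\KwIn{a power of two $n_0\in[\ln^3N,N/\ln N]$; also $L$ in the informed setting}
\KwOut{a candidate set $\cC$}
$\cS\leftarrow\emptyset$\;
\For{$n=n_0,2n_0,4n_0,\dots$ up to $N/\ln N$}{
Run Sweep$(n)$ and add the reported beams to $\cS$\;
Leave the loop if the terminating condition holds\;
}
\If{the terminating condition does not hold}{
Compute $\bar F(i)$ for all beams, and add those with $\bar F(i)\ge1/64$ to $\cS$\;
}
$\cC\leftarrow\{i:d(i,\cS)\le480\}$, or $\cC\leftarrow\{0\}$ if $\cS=\emptyset$\;
\end{algorithm}

Algorithm~\ref{alg} combines the subroutines. When $L$ is unknown, the terminating condition is $\cS\ne\emptyset$. In the informed setting, it is that $\cS$ contains $L$ beams with pairwise distances above $480$. To minimize regret, LWS then runs UCB on $\cC$ until the horizon. To identify a beam, it computes a refined estimate of each beam in $\cC$ and outputs the best one.

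\subsection{Complexity Analysis}

\begin{lemma}\label{lem:cost}
For every channel, Sweep$(n)$ uses at most $Cn$ measurements in expectation.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:cost}.\end{IEEEproof}

\begin{lemma}\label{lem:miss}
Averaged over the channel, Sweep$(n)$ finds all paths with probability at least $1-CB/n$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:miss}.\end{IEEEproof}

\begin{lemma}\label{lem:search}
In either setting, Algorithm~\ref{alg} uses at most $C(n_0+B\ln^2N)$ measurements on average. There is an event $\mathcal G$, determined by the channel and the search stage, with $\PP(\mathcal G^c)\le CN^{-2}$, on which:
\begin{enumerate}
\item $|\cC|\le C$ and $\mu^\star-\max_{i\in\cC}\mu(i)\le C$;
\item $\cC$ contains an optimal beam if the first sweep finds all paths;
\item in the informed setting, $\cC$ always contains an optimal beam.
\end{enumerate}
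\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:search}.\end{IEEEproof}

\section{Regret Performance Analysis}\label{sec:regret}

The lower bounds compare a single-path channel with the same channel after a stronger path has been added.

\begin{definition}[Decoy]
A \emph{decoy} $v$ is a single-path channel whose loss lies in $[10,13]$ dB and whose direction $\psi$ has $\delta(\psi)\ge1/4$. Its sets of near and remote beams are
\[
\cN_v=\{i:d(i,\psi)\le N^{1/4}\},\qquad K_v=\{k:d(k,\psi)\ge N/4\}.
\]
An \emph{$\epsilon$-extension} of $v$ adds a path whose loss lies in $[0,3]$ dB and whose direction is $k+\xi$, where $k\in K_v$ and $0<|\xi|\le\epsilon$. In a \emph{random} $\epsilon$-extension, the loss, the phase, $k$ and $\xi$ are independent and uniform.
\end{definition}

\begin{lemma}\label{lem:hide}
There is a constant $c_0>0$ with the following property. Let $B\le n\le N/\sqrt{\ln N}$ and $\epsilon=c_0B/n$. Suppose that, on a decoy $v$, a procedure makes in expectation at most $n$ measurements outside $\cN_v$ and at most $n^2\ln N/B$ in total. Then, on a random $\epsilon$-extension of $v$, with probability at least $1/2$ it stops without measuring or outputting beam $k$. Moreover, on every $\epsilon$-extension, each beam $i\ne k$ has $\mu^\star-\mu(i)>\ln2$.
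\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:hide}.\end{IEEEproof}

Together with the analysis of LWS, this lemma gives the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:prior} and~\ref{as:snr}, for $B\ln^8N\le T\le N^2/(B\ln N)$,
\[
c\sqrt{BT\ln N}\le R^\star(T)\le C\sqrt{BT\ln N},
\]
and LWS attains the upper bound. The lower bound holds on the larger range $B\ln N\le T\le N^2/(B\ln N)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

\begin{remark}
The rate is the minimum over $n$ of $n\ln N+TB/n$, up to a constant. Each of $n$ exploratory measurements loses a rate of order $\ln N$. With probability of order $B/n$, the LOS path remains hidden and a constant rate is lost in every slot.
\end{remark}

\begin{theorem}\label{thm:info}
Under Assumptions~\ref{as:prior} and~\ref{as:snr}, for $4B\le T\le N^2$,
\[
cB\le R^\star_{\rm info}(T)\le C(\ln^4N+B\ln^3N),
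\]
and LWS attains the upper bound.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:info}.\end{IEEEproof}

If $\rho\ge N^2$, then $B\le2$, and the two theorems give the following.

\begin{corollary}\label{cor}
Suppose in addition that $\rho\ge N^2$, and let $T=\lceil N^a\rceil$ for a fixed $a\in(0,2)$. Then
\[
R^\star(T)=\Theta(\sqrt{T\log T}),\qquad R^\star_{\rm info}(T)=O(\log^4T),
\]
with constants that also depend on $a$.
\end{corollary}

\begin{remark}
In the regime of Corollary~\ref{cor}, no policy improves on the order stated in \cite[Theorem 2]{wu} unless it has side information about the channel. The constant in that theorem depends on the reward function. Theorem~\ref{thm:main} shows that some such dependence is necessary at lower SNR. For example, $\rho=N$ and $T=N$ give $R^\star(T)=\Theta(N^{1/4}\sqrt{T\log T})$.
\end{remark}

\begin{remark}
The lower bound in Theorem~\ref{thm:main} holds although $\sigma^2$ is known exactly. It uses the uncertainty in both the number of paths and the path loss. An informed transmitter knows when a path is still missing, so it pays for a long search only on the rare channels that need one.
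\end{remark}

\section{Measurement Complexity and Beam Detection Accuracy}\label{sec:accuracy}

The same lemmas determine the trade-off between the two quantities that \cite{wu} evaluates by simulation.

\begin{theorem}\label{thm:acc}
Under Assumptions~\ref{as:prior} and~\ref{as:snr}, the following hold.
\begin{enumerate}
\item For $B\ln^4N\le n\le N/\ln N$, we have $cB/n\le P^\star(n)\le CB/n$.
\item For $B\le n\le N/\ln N$, every informed procedure that is limited to $n$ measurements on every run is misaligned with probability at least $cB/n$.
\item Informed LWS can use $O(\ln^3N+B\ln^2N)$ measurements on average and be misaligned with probability $O(N^{-2})$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:acc}.\end{IEEEproof}

\begin{remark}
Within the range of part 1, an average error probability $\varepsilon$ costs $\Theta(B/\varepsilon)$ measurements. This differs sharply from the $\ln(1/\varepsilon)$ dependence for a fixed channel \cite{wei}. Parts 1 and 2 show that neither a variable stopping time nor knowledge of $L$ avoids this cost alone. Part 3 shows that the two together do.
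\end{remark}

\section{Conclusion}\label{sec:conclusion}

For a random sparse channel modeled on \cite{wu}, we have determined the orders of the optimal average regret and misalignment probability of DFT beam alignment, on the stated ranges of SNR, horizon and budget. Both are set by strong paths that point almost exactly at a beam. At high SNR and $T=N^a$ with $0<a<2$, the order $\sqrt{T\log T}$ is optimal, while knowledge of the number of paths makes the regret polylogarithmic. Our bounds for the informed setting differ by a factor $O(\ln^4N)$, and closing this gap remains open. We have also not determined whether HBA itself attains the optimal average regret.

\appendix

\subsection{Proof of Lemma~\ref{lem:few}}\label{app:few}

Let $z_i=e^{\jj2\pi i/N}$. By \eqref{eq:a}, $H(i)=P(z_i)/Q(z_i)$, where $Q(z)=\prod_l(1-ze^{-\jj2\pi\theta_l/N})$ and $P$ is a polynomial of degree below $L$. The Fej\'er--Riesz theorem states that a nonnegative trigonometric polynomial of degree at most $L$ equals $|G|^2$ on the unit circle, for some polynomial $G$ of degree at most $L$. Applying it to $|Q|^2/\rho+|P|^2$ gives $F(i)=|G(z_i)/Q(z_i)|$. Together, $G$ and $Q$ have at most ten roots.

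Let $y=x+9s$, so that $|z_x-z_y|\le18\pi s/N$. Suppose that every root $\gamma$ satisfies $|z_x-\gamma|\ge360\pi s/N$. Then $|z_y-\gamma|/|z_x-\gamma|\in[0.95,1.05]$ for every root, and $F(x)/F(y)\le0.95^{-10}<2$. As $x$ ranges over the multiples of $s$, the points $z_x$ are at least $4s/N$ apart. Hence each of the ten discs of radius $360\pi s/N$ contains at most $C$ of them.

\subsection{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

\textbf{Step 1: One test.} Let $\lambda=\frac12\ln2$, and let $X_t$ be the running sum after $t$ steps. Its increments are independent Gaussians with variance $\sigma^2/2$.

If the contrast is at least $4$, their mean is at least $\lambda$, so $e^{-4\lambda X_t/\sigma^2}$ is a nonnegative supermartingale. The maximal inequality gives
\begin{equation}\label{eq:reject}
\PP(\text{reject})\le e^{-4\lambda}=1/4.
\end{equation}
If the contrast is at most $2$, their mean is at most $-\lambda$. Markov's inequality for $e^{2\lambda X_t/\sigma^2}$ then gives $\PP(X_t\ge-\sigma^2)\le2e^{-t\lambda^2/\sigma^2}$. Such a test has expected length at most $C$ and accepts with probability at most $N^{-10}$.

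\textbf{Step 2: Size of the tree.} The tree has at most $n+2\sum_xq_x$ cells. At most ten multiples of $r$ are at distance less than $r$ from a path, and each has $q_x\le n$. For the other multiples, \eqref{eq:q} gives $\E q_x\le2+C\sqrt{NF(x)/B}$, and \eqref{eq:env} gives
\[
\sqrt{F(x)}\le\rho^{-1/4}+\sum_l\big(2d(x,\theta_l)\big)^{-1/2}.
\]
The sum of the right side over these multiples is at most
\[
n\rho^{-1/4}+10\sum_{u=1}^n(2ur)^{-1/2}\le n\rho^{-1/4}+Cn/\sqrt N\le Cn\sqrt{B/N}.
\]
The expected number of cells is therefore at most $Cn$.

\textbf{Step 3: Total cost.} A test followed by a zoom uses at most $2m+9m\log_2N\le C\ln^2N$ measurements. By Step 1, each cell of contrast at most $2$ costs at most $C$ in expectation. By Lemma~\ref{lem:few}, there are at most $C\ln N$ other cells. The total is at most $Cn+C\ln^3N\le Cn$.

\subsection{Proof of Lemma~\ref{lem:miss}}\label{app:miss}

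Condition on $L$ and fix a path $l$. It suffices to bound the probability that this path is not found. Let $k$ be the beam nearest to $\theta_l$, let $\delta=\delta(\theta_l)$, and define
\[
D=\min_{l'\ne l}d(k,\theta_{l'}),\qquad
b=\max\Big\{\rho^{-1/2},\ \max_{l'\ne l}|g_{l'}a_{\theta_{l'}}(k)|\Big\}.
\]
If $L=1$, set $D=N/2$ and $b=\rho^{-1/2}$. The offset $\delta$ is uniform on $[0,1/2]$ and independent of $(D,b)$. Each $2d(k,\theta_{l'})$ is uniform on $[0,N]$. With \eqref{eq:env} and $|a_\theta|\le1$, this yields
\begin{equation}\label{eq:moments}
\PP(D\le t)\le\frac{8t}N,\qquad
\E b\le\frac1{\sqrt\rho}+\frac{4(1+\ln N)}N\le\frac{CB\ln N}N,\qquad
\E\sqrt b\le\rho^{-1/4}+\frac8{\sqrt N}\le9\sqrt{\frac BN}.
\end{equation}

\textbf{Step 1: Widths at which the path is exposed.} If $d(i,k)\le D/2$, the second part of \eqref{eq:env} gives
\begin{equation}\label{eq:stable}
\tfrac23\le|a_{\theta_{l'}}(i)|/|a_{\theta_{l'}}(k)|\le2\qquad(l'\ne l).
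\end{equation}
Let $C_0=14400\pi$ and $s^\star=\min\{\delta/(C_0b),D/32\}$. Suppose that $1\le s\le s^\star$ and $d(i,\theta_l)\le10s$. Then $d(i,k)\le11s\le D/2$, so the noise term and the other paths sum to at most $9b$. On the other hand, $\sin\pi\delta\ge2\delta$ and \eqref{eq:env} give $|g_la_{\theta_l}(i)|\ge\delta/(160\pi s)\ge90b$. Thus the path is exposed at every width $s\le s^\star$.

\textbf{Step 2: Zooming on an exposed path.} Suppose that Zoom starts at a width $s\le s^\star$ with $d(x,\theta_l)\le s$, and that its estimates are accurate. The nine beams it measures lie within $10s$ of $\theta_l$. By \eqref{eq:slope} and $2\cdot1.05^2<3$, the selected beam is at most three times as far from $\theta_l$ as the closest of the nine.

If $h>1$, the closest is within $s/8$. The selected beam is then within $s/2$, and the same conditions hold in the next round. If $h=1$, then $s\le4$ and the nine beams include $k$. The selected beam is within $3/2$ of $\theta_l$, and its estimate is at least $0.9\cdot(2/\pi)/(32\cdot1.05)>1/64$. Hence the path is found.

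\textbf{Step 3: Independent chances at different widths.} From now on, let $(x,r)$ be the cell of width $r$ that contains $k$, and let $s_x=r/q_x$. For every width $s\in[s_x,N/32]$, the tree has a cell containing $k$, and its first beam is within $s$ of $\theta_l$. At least $\log_2(s^\star/s_x)$ of these cells have $s\le s^\star$, and each of those has contrast at least $4$.

Given the channel and the tree, the tests are independent. By \eqref{eq:reject}, they all reject with probability at most $\phi(s_x/s^\star)$, where $\phi(t)=\min\{1,t^2\}$. A sweep computes at most $CN\ln N$ refined estimates. Step 2 and \eqref{eq:acc} therefore give
\begin{equation}\label{eq:notfound}
\PP(\text{path $l$ is not found})\le\E\phi(s_x/s^\star)+N^{-8}.
\end{equation}

\textbf{Step 4: Averaging over the channel.} We have $s_x\le r$. Since $n,r\ge\ln N$, \eqref{eq:q} also gives
\[
s_x\le\max\Big\{r/\ln N,\ r\sqrt{B/(N\hat F(x))}\Big\}.
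\]
With $\kappa=C_0r\sqrt{bB/N}$, it follows that
\begin{equation}\label{eq:three}
\phi\Big(\frac{s_x}{s^\star}\Big)\le
\phi\Big(\frac{32r}D\Big)+\phi\Big(\frac{C_0br}{\delta\ln N}\Big)
+\mathbf 1_{\{D\ge32r\}}\,\phi\bigg(\frac\kappa\delta\sqrt{\frac b{\hat F(x)}}\bigg).
\end{equation}
We use $\phi(t)\le\min\{1,t^{3/2}\}$ and the following fact. If $\PP(V\le t)\le\alpha t$ for all $t>0$, then
\begin{equation}\label{eq:int}
\E\min\{1,(y/V)^{3/2}\}=\int_0^1\PP(V<yu^{-2/3})\,du\le3\alpha y.
\end{equation}
By \eqref{eq:moments} and \eqref{eq:int}, the first term of \eqref{eq:three} has mean at most $Cr/N=C/n$. The second has mean at most $Cr\,\E b/\ln N\le CB/n$.

For the third term, condition on all directions and magnitudes, and assume $D\ge32r$. We claim that, over the random phases,
\begin{equation}\label{eq:smallball}
\PP(F(x)\le tb)\le3t/2\qquad(t>0).
\end{equation}
If $b=\rho^{-1/2}$, this follows from $F(x)\ge b$. Otherwise $b$ is attained by a path $l'$. Since $d(x,k)<r\le D/2$, \eqref{eq:stable} shows that this path contributes to $H(x)$ a term of magnitude $R\ge2b/3$ with an independent uniform phase. A disc of radius $u$ covers at most a fraction $u/R$ of a circle of radius $R$. Conditioning on the other phases and using $F(x)\ge|H(x)|$ proves \eqref{eq:smallball}.

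Since $\hat F(x)=F(x)e^{\sigma Z/2}$, we obtain $\PP(\hat F(x)\le tb)\le\frac32t\,\E e^{-\sigma Z/2}\le Ct$. Consequently $\E(b/\hat F(x))^{3/4}\le C$, and the conditional mean of the third term is at most $\min\{1,C(\kappa/\delta)^{3/2}\}$. Averaging over $\delta$ by \eqref{eq:int} gives at most $C\kappa$. By \eqref{eq:moments}, $\E\kappa\le CrB/N=CB/n$. Substituting the three bounds into \eqref{eq:notfound} and summing over the paths proves the lemma.

\subsection{Proof of Lemma~\ref{lem:search}}\label{app:search}

\textbf{Step 1: Cost.} Generate the outcomes of all sweeps in advance, independently given the channel. If a sweep finds all paths, and all paths are more than $483$ apart, then either terminating condition holds after that sweep. Two paths are within $483$ of each other with probability at most $C/N$. By Lemma~\ref{lem:miss}, the algorithm therefore continues beyond Sweep$(n)$ with probability at most $CB/n$.

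Lemma~\ref{lem:cost} holds for each channel, so it also holds conditionally on reaching a sweep. The first sweep costs at most $Cn_0$ on average, and each of the at most $\log_2N$ later sweeps contributes at most $CB$. The last sweep has $n>N/(2\ln N)$. The exhaustive step is thus reached with probability at most $CB\ln N/N$, and it costs $Nm$. The total is at most $C(n_0+B\ln^2N)$.

\textbf{Step 2: The event $\mathcal G$.} Let $k$ be the beam nearest to $\theta_0$. Let $\mathcal G$ be the event that all refined estimates in the search are accurate and that at most one NLOS path is within $100$ of $k$. There are at most $CN\ln^2N$ estimates. By \eqref{eq:acc} and the independence of the directions, $\PP(\mathcal G^c)\le CN^{-2}$. On $\mathcal G$,
\[
|H(k)|\ge|g_0|\,(2/\pi-0.45-4/200)>1.05/64.
\]
Hence the exhaustive step, if it is reached, puts an optimal beam in $\cS$. In every case $\cS\ne\emptyset$.

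\textbf{Step 3: The candidate set.} On $\mathcal G$, each beam in $\cS$ has $F\ge1/68$, and thus $|H|\ge1/96$ for large $N$. The same holds for an optimal beam. By \eqref{eq:env}, $|H(i)|\le5/(2\min_ld(i,\theta_l))$, so each of these beams is within $240$ of a path. It follows that every beam of $\cC$ is within $720$ of a path. Together with $F\le6$, this proves part 1.

If every path is within $240$ of $\cS$, then an optimal beam is within $480$ of $\cS$ and belongs to $\cC$. This proves part 2. Finally, $L$ beams of $\cS$ with pairwise distances above $480$ lie within $240$ of $L$ distinct paths. The informed terminating condition therefore implies that every path is within $240$ of $\cS$. If the condition is never met, Step 2 applies. This proves part 3.

\subsection{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

We use the change-of-measure inequality of \cite[Lemma 1]{kaufmann}, combined with Pinsker's inequality. Consider two Gaussian bandits with variance $\sigma^2$, mean vectors $\mu$ and $\tilde\mu$, and laws $\PP$ and $\tilde\PP$. Let $T_i$ count the measurements of beam $i$ up to a stopping time $\tau$. For every event $E\subseteq\{\tau<\infty\}$ determined at time $\tau$,
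\begin{equation}\label{eq:pinsker}
2\big(\PP(E)-\tilde\PP(E)\big)^2\le\sum_i\E T_i\,\frac{(\mu(i)-\tilde\mu(i))^2}{2\sigma^2}.
\end{equation}
The case of an unbounded $\tau$ follows by applying the inequality to $\min\{\tau,t\}$ and $E\cap\{\tau\le t\}$, and letting $t\to\infty$.

Set
\[
c_1=\min\{1,\sigma^2\}/100,\qquad c_0=c_1/(64\pi),\qquad w=\lfloor c_1N/n\rfloor.
\]
For large $N$, we have $1\le w<N/8$ and $\epsilon\le wB/(32\pi N)$. Fix the gain of the added path and $\xi$. We average only over $k\in K_v$, and note that $|K_v|\ge N/2$. Unprimed quantities refer to the decoy, and primed ones to the extension. Let $W_k=\{i:d(i,k)\le w\}$.

\textbf{Step 1: The added path is faint outside $W_k$.} For $i\ne k$, we have $d(i,k+\xi)\ge d(i,k)/2$. Thus \eqref{eq:env} gives
\begin{equation}\label{eq:pert}
|F'(i)-F(i)|\le|H'(i)-H(i)|\le\pi\epsilon/d(i,k).
\end{equation}
By \eqref{eq:a}, the decoy has $|H(i)|\ge10^{-0.65}\sin(\pi/4)/N\ge1/(7N)$ at every beam. Since also $F(i)\ge\rho^{-1/2}$, we get $F(i)\ge B/(8N)$. For $i\notin W_k$, the relative change in $F(i)$ is therefore at most $w/(4d(i,k))\le1/4$. Hence
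\begin{equation}\label{eq:far}
|\mu'(i)-\mu(i)|\le4\,\frac{|F'(i)-F(i)|}{F(i)}\le\frac w{d(i,k)}\qquad(i\notin W_k).
\end{equation}
If $i\in\cN_v$, then $d(i,k)\ge N/8$, so $i\notin W_k$. Moreover, $F(i)\ge cN^{-1/4}$ by \eqref{eq:env}. Then \eqref{eq:pert} and the first inequality of \eqref{eq:far} give
\begin{equation}\label{eq:near}
|\mu'(i)-\mu(i)|\le C\epsilon N^{-3/4}\qquad(i\in\cN_v).
\end{equation}

\textbf{Step 2: Change of measure.} Let $E_k$ be the event that the procedure stops without measuring or outputting any beam of $W_k$. Each beam belongs to at most $2w+1$ of the sets $W_k$, and these sets avoid $\cN_v$. On the decoy, therefore,
\[
\frac1{|K_v|}\sum_{k\in K_v}\PP(E_k^c)\le\frac2N(2w+1)(n+1)\le12c_1\le0.12.
\]
Define an auxiliary mean vector $\tilde\mu_k$ that equals $\mu$ on $W_k$ and $\mu'$ elsewhere. The event $E_k$ has the same probability under $\tilde\mu_k$ as under $\mu'$, because the two vectors differ only on $W_k$.

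Apply \eqref{eq:pinsker} to $\mu$ and $\tilde\mu_k$. For each $i$, we have $\sum_{k:\,d(i,k)>w}w^2/d(i,k)^2\le2w$. By \eqref{eq:far} and \eqref{eq:near}, the average over $k$ of the right side of \eqref{eq:pinsker} is at most
\[
\frac2N\cdot\frac{2wn}{2\sigma^2}+C\epsilon^2N^{-3/2}\,\frac{n^2\ln N}B
\le\frac{2c_1}{\sigma^2}+\frac{CB\ln N}{N^{3/2}}\le0.08
\]
for large $N$. By Jensen's inequality, the average probability of $E_k$ on the extension is at least $1-0.12-0.2>1/2$.

\textbf{Step 3: Every other beam is misaligned.} Since $\epsilon\le c_0<10^{-4}$, \eqref{eq:env} gives
\[
F'(k)\ge0.99\cdot10^{-0.15}-2/N\ge0.69,\qquad
F'(i)\le\rho^{-1/2}+10^{-0.5}+\pi\epsilon\le0.32\quad(i\ne k).
\]
Thus $\mu'(k)-\mu'(i)>2\ln2$, which completes the proof.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Step 1: Prior weight of decoys and extensions.} The channel is a decoy with probability $\beta=p_1\cdot\frac3{17}\cdot\frac12$. A \emph{random decoy} is drawn from the prior conditioned on this event.

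Given $L=2$, the pair of losses $(U_0,U_0+U_1)$ has constant density $1/102$ on $[0,3]\times[10,13]$, a set of area $9$. The NLOS offset is at least $1/4$ with probability $1/2$. On these events, the NLOS path is a random decoy and is independent of $U_0$. The LOS direction has density $1/N$, whereas the added direction in a random $\epsilon$-extension has density at most $1/(\epsilon N)$. Since $9/204>1/23$, every nonnegative function $\Phi$ of the channel satisfies
\begin{equation}\label{eq:weight}
\E\Phi\ge\frac{p_2\epsilon}{23}\ \E\Phi(\text{a random $\epsilon$-extension of a random decoy}).
\end{equation}

\textbf{Step 2: Lower bound.} Let $n=\sqrt{BT/\ln N}$. Then $B\le n\le N/\ln N$ and $T=n^2\ln N/B$. Consider a policy with average regret $R$. If $R>\beta n\ln N/6$, we are done, because $n\ln N=\sqrt{BT\ln N}$. Assume otherwise.

On a decoy $v$, the best beam has $F\ge0.14$, while each beam outside $\cN_v$ has $F^2\le N^{-1/2}$. Each measurement outside $\cN_v$ thus incurs regret at least $\frac13\ln N$. Averaged over a random decoy, the expected number of these measurements is at most $n/2$. By Markov's inequality, it is at most $n$ for a set of decoys of probability at least $1/2$.

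Regard the policy as a procedure that stops at time $T$ and outputs its last beam. Lemma~\ref{lem:hide} applies to each decoy in this set. By \eqref{eq:weight},
\[
R\ge\frac{p_2\epsilon}{23}\cdot\frac14\cdot T\ln2\ge\frac{cBT}n=c\sqrt{BT\ln N}.
\]

\textbf{Step 3: Upper bound.} We use \cite[Theorems 7.1 and 7.2]{lattimore}. On $M$ Gaussian arms with variance $\sigma^2$ and gaps $\Delta_i$, UCB with confidence parameter $T^{-2}$ has regret over $T$ slots at most
\begin{equation}\label{eq:ucb}
3\sum_i\Delta_i+\min\Big\{8\sigma\sqrt{MT\ln T},\ \sum_{i:\Delta_i>0}\frac{16\sigma^2\ln T}{\Delta_i}\Big\}.
\end{equation}
Let $n_0$ be the largest power of two not exceeding $n=\sqrt{BT/\ln N}$. Since $T\ge B\ln^8N$, we have $n_0\ge B\ln^3N$, so $n_0$ is a valid input.

By \eqref{eq:ranges} and Lemma~\ref{lem:search}, the search stage contributes regret at most $Cn_0\ln N$. The event $\mathcal G^c$ contributes at most $CN^{-2}T\ln N\le C\ln N$. On $\mathcal G$, the regret of UCB against the best beam of $\cC$ is at most $C\ln N+C\sqrt{T\ln T}$. That beam is optimal unless the first sweep misses a path. By Lemma~\ref{lem:miss}, a miss has probability at most $CB/n_0$, and by Lemma~\ref{lem:search} it then costs at most $C$ per slot. Altogether,
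\[
R^\star(T)\le C\big(n_0\ln N+\sqrt{T\ln T}+TB/n_0\big)\le C\sqrt{BT\ln N}.
\]

\subsection{Proof of Theorem~\ref{thm:info}}\label{app:info}

\textbf{Step 1: Lower bound.} Let $B\le n\le N/\ln N$, and consider an informed procedure that is limited to $n$ measurements on every run. Fix its input to be $L=2$. It is then a rule that acts on observations, and we may run it on any decoy, where it satisfies the hypotheses of Lemma~\ref{lem:hide}. On the extensions its input is correct. Hence \eqref{eq:weight} gives
\begin{equation}\label{eq:budget}
\PP(\text{misaligned})\ge cB/n.
\end{equation}
For an informed policy, regard the beam selected in slot $t+1$ as the output after $t$ measurements. By \eqref{eq:budget}, that slot has average regret at least $c$ for every integer $t\in[B,3B]$. There are at least $B$ such integers, and each satisfies $t+1\le4B\le T$. Thus $R^\star_{\rm info}(T)\ge cB$.

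\textbf{Step 2: Near ties are rare.} Let $\Delta$ be the difference between the mean rewards of the best and the second best beam. We show that
\begin{equation}\label{eq:gap}
\PP(\Delta\le t)\le Ct+C\ln N/N\qquad(t>0).
\end{equation}
Let $k$ be the beam nearest to $\theta_0$, and put $\delta=\delta(\theta_0)$, $\eta=1-2\delta$ and $\alpha=|a_{\theta_0}(k)|\ge2/\pi$. Let $D_\ast$ be the least distance between two paths, with $D_\ast=\infty$ if $L=1$. The variable $\eta$ is uniform on $[0,1]$, and rotation invariance makes it independent of $D_\ast$. Since $\PP(D_\ast\le t)\le20t/N$,
\[
\PP(\eta<100/D_\ast)\le\int_0^1\min\Big\{1,\frac{2000}{Nu}\Big\}\,du\le\frac{C\ln N}N.
\]
Suppose that $\eta\ge100/D_\ast$. At any beam, all paths except the nearest are at distance at least $D_\ast/2$, and together they contribute at most $4|g_0|/D_\ast$. Thus, for $i\ne k$,
\[
|H(k)|\ge|g_0|(\alpha-4/D_\ast),\qquad
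|H(i)|\le|g_0|\big(\max\{|a_{\theta_0}(i)|,0.45\}+4/D_\ast\big).
\]
By \eqref{eq:a} and the mean value theorem,
\[
\frac{|a_{\theta_0}(i)|}\alpha\le\frac{\sin(\pi\delta/N)}{\sin(\pi(1-\delta)/N)}\le1-\eta\cos\frac\pi N\le1-\frac\eta2.
\]
It follows that $\alpha-\max\{|a_{\theta_0}(i)|,0.45\}\ge0.18\eta$, and so $|H(k)|-|H(i)|\ge0.1|g_0|\eta$. Using $|H(k)|\ge|g_0|/2$ and \eqref{eq:ranges}, we obtain
\[
\mu(k)-\mu(i)\ge\frac{|H(k)|^2-|H(i)|^2}{F(k)^2}\ge c\eta.
\]
Since $\eta$ is uniform, this proves \eqref{eq:gap}.

\textbf{Step 3: Upper bound.} Let $n_0$ be the least power of two that is at least $\ln^3N$. By \eqref{eq:ranges} and Lemma~\ref{lem:search}, the search stage contributes regret at most $C(\ln^4N+B\ln^3N)$. Since $T\le N^2$, the event $\mathcal G^c$ contributes at most $C\ln N$.

On $\mathcal G$, the set $\cC$ has bounded size and contains an optimal beam. By \eqref{eq:ucb}, the regret of UCB is then at most $C(1+\min\{1/\Delta,N\})\ln N$. Finally, \eqref{eq:gap} gives
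\[
\E\min\{1/\Delta,N\}\le1+\int_1^N\Big(\frac Cu+\frac{C\ln N}N\Big)du\le C\ln N.
\]
UCB therefore adds at most $C\ln^2N$, which proves the theorem.

\subsection{Proof of Theorem~\ref{thm:acc}}\label{app:acc}

For the lower bound in part 1, suppose that $\E\tau\le n$. On a random decoy, the mean of $\tau$ is at most $n/\beta$. Hence it is at most $n'=2n/\beta$ for a set of decoys of probability at least $1/2$. For large $N$, we have $B\le n'\le N/\sqrt{\ln N}$. Lemma~\ref{lem:hide}, applied with $n'$, and \eqref{eq:weight} give a misalignment probability of at least $cB/n$. Part 2 is \eqref{eq:budget}.

For the upper bounds, consider the final identification step of LWS. By Lemma~\ref{lem:search}, it uses $m\,\E|\cC|\le C\ln N$ measurements on average. By \eqref{eq:acc}, all its estimates are accurate with probability at least $1-N^{-9}$. If they are, and $\cC$ contains an optimal beam, the output loses at most $4\ln1.05<\ln2$.

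For part 1, let $n_0$ be the largest power of two not exceeding $c'n$, where $c'>0$ is a sufficiently small constant. Since $n\ge B\ln^4N$, this is a valid input for large $N$, and the average cost is at most $C(c'n+B\ln^2N)\le n$. By Lemmas~\ref{lem:miss} and~\ref{lem:search}, the misalignment probability is at most $CB/n_0+CN^{-2}\le CB/n$. For part 3, let $n_0$ be the least power of two that is at least $\ln^3N$, and apply Lemma~\ref{lem:search} in the informed setting.

\end{document}
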